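\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace,booktabs,tabularx,a4wide}
\usepackage{hyperref}

\newcommand{\UB}{{\normalfont\textsc{ARH-UB}}\xspace}
\newcommand{\RUB}{{\normalfont\textsc{RARH-UB}}\xspace}
\newcommand{\INT}{{\normalfont\textsc{ARH-Int}}\xspace}
\newcommand{\CH}{{\normalfont\textsc{Convex Housing}}\xspace}
\newcommand{\Wh}{\textsf{W[1]}-hard\xspace}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ub}{\operatorname{ub}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Oh}[1]{\mathcal{O}(#1)}

\begin{document}
\title{Tractable Topologies for Refugee Housing with Upper-Bounds: A Parameterised Trichotomy for Subgraph-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tractable Topologies for Refugee Housing with Upper-Bounds}
\institute{}
\maketitle

\begin{abstract}
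[Schierreich; 2023] proposed anonymous refugee housing with upper-bounds: place $R$ refugees in the empty houses of a graph so that no inhabitant gets more new neighbours than he or she accepts. The problem is \Wh when parameterised by $R$. We classify it, for this parameter, on every class of topologies that is closed under subgraphs and on every hereditary class that excludes a semi-ladder. On each such class it has a polynomial kernel, or it is fixed-parameter tractable but has no polynomial kernel unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, or it is \Wh. Three explicit families of topologies decide which case occurs. On the same classes we find the border of fixed-parameter tractability for minimising the total excess and for interval preferences. The three borders are different, and all of them lie beyond nowhere dense classes. We also answer both complexity questions left open by Schierreich.
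\end{abstract}

\section{Introduction}

The resettlement of refugees involves two decisions. Refugees are first distributed among host communities, a task for which matching mechanisms have been designed~\cite{DKT}. Each community must then decide in which of its empty houses the newcomers will live. Knop and Schierreich~\cite{KS} modelled the second decision by a graph, called the \emph{topology}, in which every inhabitant approves certain numbers of refugees among his or her neighbours.

Schierreich~\cite{Sch} argued that arbitrary approval sets are unrealistic and let every inhabitant state only an upper-bound. He asked whether such natural preferences lead to better algorithms. For the most natural parameter, the number $R$ of refugees, his answer was negative: the resulting problem \UB is \Wh. He then found efficient algorithms for several particular families of topologies, and introduced a relaxation, \RUB, in which the upper-bounds may be exceeded by a given total amount.

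These results do not tell us which features of a topology cause the hardness. Nor do they show how much is gained by restricting the preferences. The same questions arise outside social choice, since \UB is the problem of packing sets under non-uniform capacities~\cite{EHR}.

\paragraph{Our Contribution.}
We answer both questions, for the parameter $R$, on all subgraph-closed classes of topologies. The classification also covers all hereditary classes that exclude a semi-ladder, and hence all hereditary classes that exclude a complete bipartite graph.

Two kinds of topologies matter. In the family $S$, every two houses share a private inhabitant. In the family $B^{p,q}$, the houses form two groups, and every two houses from different groups share a private inhabitant. In addition, $p$ inhabitants see the whole first group and $q$ inhabitants see the whole second group. Assume that $\mathsf{FPT}\neq\mathsf{W[1]}$ and $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. For every class as above, Theorems~\ref{thm:main}, \ref{thm:relaxed} and~\ref{thm:convex} give the following picture.

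\begin{center}
\begin{tabular}{l@{\qquad}l}
\toprule
Goal (parameter $R$) & Achievable iff the class contains none of the families\\
\midrule
\textsf{FPT} algorithm for \UB & $S$, $B^{1,1}$\\
\textsf{FPT} algorithm for \RUB & $S$, $B^{1,1}$, $B^{2,0}$\\
\textsf{FPT} algorithm for interval preferences & $S$, $B^{1,0}$\\
Polynomial kernel for \UB & $S$, $B^{1,0}$\\
\bottomrule
\end{tabular}
\end{center}

One deterministic algorithm, running in $2^{\Oh{R\log R}}n^{\Oh{1}}$ time, covers the tractable cases of the first three rows. In the third row it minimises arbitrary convex costs. As a by-product, \textsc{Partial Dominating Set}, \textsc{Perfect Code} and \textsc{Harmless Set} are fixed-parameter tractable in the solution size on graphs that exclude the 1-subdivision of a fixed complete bipartite graph as a subgraph.

Every row includes classes that are not nowhere dense. This is a real gain from restricted preferences: with arbitrary approval sets, the relaxed problem is \Wh on every subgraph-closed class that is not nowhere dense.

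Finally, we settle the two open problems of~\cite{Sch}. Parameterised by the number of houses left empty, \UB is \textsf{W[2]}-hard in general and fixed-parameter tractable when a semi-ladder is excluded. Parameterised below the trivial guarantee, \RUB is fixed-parameter tractable on all topologies.

\paragraph{Related Work.}
On nowhere dense classes, the tractability of \UB follows from first-order model checking~\cite{GKS}, and counting problems such as \textsc{Partial Dominating Set} are tractable too~\cite{DMR}. Kernels on sparse classes are known for two relatives of \UB, namely \textsc{Harmless Set}~\cite{BC,DrMR} and distance-$r$ independent set~\cite{PS}. The hardness results that complement this theory choose the formula, or the distance $r$, according to the class. They therefore leave open the border for a fixed problem.

Domination is tractable on graphs without a large complete bipartite subgraph~\cite{PRS}. Fabia\'nski et al.~\cite{FPST} introduced semi-ladders to generalise this result, and Guillemot~\cite{Gui} described their absence by chains of intersections. For packing, this condition alone does not suffice, as the family $S$ shows. Jansen and Marx~\cite{JM} classified subgraph packing problems by the graphs to be packed, whereas we restrict the host.

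Our tools have several sources. Sunflowers go back to Erd\H{o}s and Rado~\cite{ER}, and our sunflower lemma is a variant of uniform quasi-wideness with polynomial bounds~\cite{KRS}. Branching on a short list of cheapest candidates is familiar from partial covering~\cite{AFS}. Our \textsf{W[1]}-hardness results for $B^{p,q}$ rest on Lin's theorem on bicliques~\cite{Lin}.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$ and $[r]_0=[r]\cup\{0\}$.

\subsection{Refugee Housing}
Edges between two inhabitants, or between two empty houses, are irrelevant in the anonymous model~\cite{Sch}. A \emph{topology} is therefore a bipartite graph $G$ with a designated side $I$ of \emph{inhabitants} and a designated side $V_U$ of empty \emph{houses}. It has $n$ vertices, and $N(x)$ is the neighbourhood of a vertex $x$.

A \emph{housing} is a set $\pi\subseteq V_U$ of size $R\ge1$. The \emph{load} of $i\in I$ is $|N(i)\cap\pi|$. Each inhabitant has an integer upper-bound $\ub(i)\geq0$, and $\pi$ is \emph{inhabitants-respecting} if no load exceeds its upper-bound. An instance with fewer than $R$ houses is a \emph{no}-instance.

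\subsection{Graph Theory}
Subgraphs and isomorphisms of topologies always respect the two sides. A class is \emph{hereditary} if it is closed under deleting vertices, and \emph{subgraph-closed} if it is also closed under deleting edges. A class is \emph{nowhere dense} if, for every $r$, the $r$-subdivision of some complete graph is not a subgraph of any member (here we ignore the sides).

A \emph{semi-ladder of order $d$} consists of houses $v_1,\dots,v_d$ and inhabitants $i_1,\dots,i_d$ such that $i_r\notin N(v_r)$ for all $r$, and $i_r\in N(v_s)$ for all $r<s$. A class is \emph{semi-ladder-free} if the orders of the semi-ladders in its members are bounded. A semi-ladder of order $2s$ contains $K_{s,s}$. Hence every subgraph-closed class is semi-ladder-free, except for the class of all topologies.

Besides Ramsey's theorem, we use two classical bounds. For $d,m\geq2$, a graph on $m^d$ vertices has a clique of size $d$ or an independent set of size $m$, and the usual greedy proof finds one in polynomial time~\cite{ES}. A bipartite graph with $m$ vertices on each side and no $K_{s,s}$ has at most $2m^{2-1/s}+sm$ edges~\cite{KST}.

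\subsection{Parameterised Complexity}
We follow~\cite{Cyg}. A \emph{polynomial kernel} is a polynomial-time algorithm that returns an equivalent instance of size polynomial in the parameter. With the solution size as the parameter, \textsc{Clique} and \textsc{Independent Set} are \Wh, and \textsc{Hitting Set} is \textsf{W[2]}-hard. \textsc{Biclique} asks whether a bipartite graph contains $K_{k,k}$. It is \textsf{NP}-hard~\cite{GJ} and \Wh for the parameter $k$~\cite{Lin}.

An \emph{OR-cross-composition} takes $T$ instances of an \textsf{NP}-hard problem, which may be assumed to agree in a constant number of polynomially bounded quantities. In polynomial time, it builds one instance that is positive exactly when some input is. The parameter of this instance must be polynomial in $\log T$ and the largest input size. Such a construction excludes polynomial kernels unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$~\cite{BJK}.

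\section{The Model and Its Obstructions}

The problems we classify are special cases of the following one. A function $f$ on $[R]_0$ is \emph{convex} if $f(x+1)-f(x)$ is non-decreasing.

\medskip
\noindent\begin{tabularx}{\linewidth}{lX}
\toprule
\multicolumn{2}{c}{\CH}\\\midrule
\emph{Input:} & A topology $G$, a number $R$, and a convex function $f_i\colon[R]_0\to\mathbb{Q}$ for every $i\in I$.\\
\emph{Task:} & Find a housing $\pi$ minimising $\cost(\pi)=\sum_{i\in I}f_i(|N(i)\cap\pi|)$.\\
\bottomrule
\end{tabularx}
\medskip

We denote the minimum by $\opt$. For the \emph{excess} functions $f_i(x)=\max\{0,x-\ub(i)\}$, the problem \UB asks whether $\opt=0$, and \RUB asks whether $\opt\le t$ for a given $t$. In \INT, every inhabitant approves a non-empty interval of loads, and we ask for a housing that everybody approves. This is the question whether $\opt=0$ when $f_i$ is the distance to the interval of $i$.

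\begin{definition}
The topology $S_d$ has $d$ houses and, for every pair of houses, one inhabitant adjacent to exactly this pair.

The topology $B^{p,q}_d$ has two disjoint sets $X$ and $Y$ of $d$ houses each. For all $x\in X$ and $y\in Y$, it has one inhabitant with neighbourhood $\{x,y\}$, called a \emph{connector}. It also has $p$ inhabitants with neighbourhood $X$ and $q$ inhabitants with neighbourhood $Y$, called \emph{hubs}.

A hereditary class \emph{contains $S$} if it contains $S_d$ for every $d$. It \emph{contains $B^{p,q}$} if it contains $B_d^{p,q}$ for every $d$.
\end{definition}

If a hereditary class does not contain one of these families, then for all large $d$ no member has the $d$-th topology of the family as an induced subgraph.

\begin{example}\label{ex:biclique}
Let $H$ be a bipartite graph with sides $X$ and $Y$. The topology $B^{p,q}(H)$ has houses $X\cup Y$, with $p$ hubs on $X$ and $q$ hubs on $Y$. It has a connector with upper-bound $1$ for every pair $x\in X$, $y\in Y$ that is \emph{not} an edge of $H$. It is an induced subgraph of $B_d^{p,q}$ for large $d$. A housing satisfies all connectors exactly when it spans a complete bipartite subgraph of $H$. Without hubs, we may place all refugees on one side if that side is large enough. The hubs can force us to use both sides.
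\end{example}

In the rest of this section, $d\geq2$. The \emph{meet} of a non-empty set of houses is the intersection of their neighbourhoods. The first lemma is known~\cite{Gui}.

\begin{lemma}\label{lem:chain}
Let $G$ have no semi-ladder of order $d$. Then every strictly increasing chain of meets has at most $d$ members. Moreover, the meet of any non-empty set of houses is the meet of at most $d$ of them.
\end{lemma}
\begin{proof}
Given meets $D_1\subsetneq\dots\subsetneq D_{d+1}$, pick $i_r\in D_{r+1}\setminus D_r$ for $r\in[d]$. As $D_r$ is a meet, some house $v_r$ has $D_r\subseteq N(v_r)$ and $i_r\notin N(v_r)$. These vertices form a semi-ladder of order $d$. For the second statement, take a minimal non-empty subset with the same meet and order it arbitrarily. The meets of its prefixes strictly decrease.\qed
\end{proof}

A set $A$ of at least two houses is a \emph{sunflower} with \emph{core} $C$ if $N(a)\cap N(a')=C$ for all distinct $a,a'\in A$. The \emph{petal} of $a$ is $N(a)\setminus C$. Thus, an inhabitant outside $C$ is adjacent to at most one house of $A$. The next lemma needs no bound on the degrees.

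\begin{lemma}\label{lem:sunflower}
Let $G$ have no semi-ladder of order $d$ and no induced $S_d$. For $m\ge2$, every set of $m^{3d^2}$ houses contains a sunflower of size $m$, and one can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $s=m^d$ and let $W$ be the given set, so $|W|=s^{3d}$. While some inhabitant is adjacent to at least $|W|/s^3$ houses of $W$, but not to all of them, replace $W$ by the neighbours of this inhabitant in $W$. The inhabitants used, together with one discarded house from each step, form a semi-ladder. So there are fewer than $d$ steps, and finally $|W|\geq s^3$.

Let $C$ be the meet of $W$. Call two houses of $W$ \emph{linked} if they have a common neighbour outside $C$, and fix one such neighbour as their \emph{witness}. Each witness is adjacent to fewer than $|W|/s^3$ houses of $W$.

Draw $s$ houses from $W$ independently and uniformly. Two given draws coincide with probability at most $s^{-3}$. With probability at most $s^{-3}$, two given draws are linked and their witness is adjacent to a given third draw. There are $\binom s2(s-1)<s^3$ such events, so some outcome avoids all of them. Each event depends on at most three draws, so the method of conditional expectations finds such an outcome in polynomial time.

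In this outcome, $d$ pairwise linked houses and their witnesses would induce $S_d$. Hence we can find $m$ houses no two of which are linked. They form a sunflower with core $C$.\qed
\end{proof}

The families $B^{p,q}$ describe how two sunflowers can interfere with each other.

\begin{lemma}\label{lem:two}
Let $A$ and $A'$ be disjoint sunflowers of size $m=(2R)^{2d+4}$ with cores $C$ and $C'$. Let $p,q\in[2]_0$ satisfy $p\le|C\setminus C'|$ and $q\le|C'\setminus C|$. If $G$ has no induced $B_d^{p,q}$, then at most $m^2/R^2$ pairs in $A\times A'$ have intersecting petals.
\end{lemma}
\begin{proof}
Let $s=d+2$. Suppose that there are $s$-element sets $X\subseteq A$ and $Y\subseteq A'$ such that all pairs in $X\times Y$ have intersecting petals. An inhabitant in the petals of both $x\in X$ and $y\in Y$ has no other neighbour in $X\cup Y$, so it can serve as a connector. Choose $p$ hubs from $C\setminus C'$ and $q$ hubs from $C'\setminus C$. Each hub is adjacent to one side entirely and to at most one house on the other side. After discarding these houses, at least $d$ remain on each side. This gives an induced $B_d^{p,q}$, a contradiction.

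So the pairs with intersecting petals form a bipartite graph without $K_{s,s}$. As $m=(2R)^{2s}$, their number is at most $2m^{2-1/s}+sm\le m^2/R^2$.\qed
\end{proof}

\section{Finding Inhabitants-Respecting Housings}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $\CC$ be a class of topologies that is subgraph-closed, or hereditary and semi-ladder-free. Consider \UB on $\CC$, parameterised by $R$.
\begin{enumerate}
\item If $\CC$ contains $S$ or $B^{1,1}$, the problem is \Wh.
\item Otherwise, it can be solved in $2^{\Oh{R\log R}}n^{\Oh{1}}$ time. In this case, it has a polynomial kernel if $\CC$ does not contain $B^{1,0}$. If $\CC$ contains $B^{1,0}$, it has no polynomial kernel unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.
\end{enumerate}
\end{theorem}

The class of all topologies contains $S$. So whenever a class as in the theorem does not contain $S$, there is a constant $d$ such that no member has a semi-ladder of order $d$ or an induced $S_d$. The theorem therefore follows from Propositions~\ref{prop:hard}--\ref{prop:kernel}.

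\subsection{Hard Topologies}

\begin{proposition}\label{prop:hard}
\UB is \Wh for the parameter $R$ on every hereditary class that contains $S$ or $B^{1,1}$.
\end{proposition}
\begin{proof}
For $S$ we use the reduction of~\cite{Sch}. Take the vertices of a graph as houses and subdivide each edge by an inhabitant with upper-bound $1$. This is an induced subgraph of some $S_d$, and its inhabitants-respecting housings are the independent sets of size $R$.

For $B^{1,1}$, let $(H,k)$ be an instance of \textsc{Biclique}. In $B^{1,1}(H)$, give both hubs the upper-bound $k$ and set $R=2k$. The hubs force exactly $k$ refugees on each side. By Example~\ref{ex:biclique}, a solution exists exactly when $H$ contains $K_{k,k}$.\qed
\end{proof}

A single hub already rules out polynomial kernels. We use the standard device of attaching binary identifiers to the input instances~\cite{DLS}; see~\cite{FJP} for a related bound for bicliques.

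\begin{proposition}\label{prop:nokernel}
On a hereditary class that contains $B^{1,0}$, \UB has no polynomial kernel for the parameter $R$ unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.
\end{proposition}
\begin{proof}
We give an OR-cross-composition from \textsc{Biclique}. By repeating instances, we may index the input graphs $H_j$ by the strings $j\in\{0,1\}^\lambda$. We may assume that $H_j$ has sides $X_j$ and $Y_0$, where the sets $X_j$ are disjoint and $Y_0$ is common to all inputs. We may also assume that all inputs have the same $k\in[y]$, where $y=|Y_0|$.

Let $X=\bigcup_jX_j$ and $Y=Y_0\cup([\lambda]\times\{0,1\}\times[y+1])$. Join $x\in X_j$ to its neighbours in $H_j$ and to all triples $(r,j_r,z)$. Put $k'=k+\lambda(y+1)$. Two vertices from different sets $X_j$ have at most $y+(\lambda-1)(y+1)<k'$ common neighbours. Hence some $k$ vertices of $X$ have at least $k'$ common neighbours exactly when some input is positive.

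Replace each vertex of $X$ by $g=|Y|$ copies, and call the resulting graph $H$. In $B^{1,0}(H)$, give the hub the upper-bound $kg$ and set $R=kg+k'$. If $k$ vertices of $X$ have $k'$ common neighbours, then their copies and these neighbours form a solution. Conversely, a solution has at least $k'$ houses in $Y$ because of the hub. It also has at least $R-g>(k-1)g$ houses outside $Y$, and these are copies of at least $k$ vertices of $X$. Finally, $R$ is polynomial in $y+\lambda$.\qed
\end{proof}

\subsection{A Search Tree for Convex Costs}\label{sec:search}

We describe an algorithm for \CH, which we use again in Section~\ref{sec:relaxed}. For each refugee, it maintains a set of inhabitants known to be adjacent to his or her house, and tries to enlarge this set. When no branch is consistent with a fixed optimal housing, the remaining refugees can be moved into cheap sunflowers.

Throughout, $G$ has no semi-ladder of order $d\ge2$ and no induced $S_d$, and $|V_U|\geq R$. Put
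\[
m=(2R)^{2d+4}\qquad\text{and}\qquad M=(m+2R)^{3d^2}.
\]

\paragraph{States.}
A \emph{state} is a tuple $(F;C_1,\dots,C_\ell)$ with $F\subseteq V_U$, $C_j\subseteq I$ and $|F|+\ell=R$. A housing \emph{fits} the state if it has the form $F\cup\{v_1,\dots,v_\ell\}$ with $C_j\subseteq N(v_j)$ for all $j$. In the root state, $F$ and all $R$ sets $C_j$ are empty, so every housing fits it.

Given a state, let $\mathcal K=\{C_1,\dots,C_\ell\}$. Define the \emph{base load} of $i\in I$ by
\[
b(i)=|N(i)\cap F|+|\{j\colon i\in C_j\}|.
\]
A \emph{candidate} for $C\in\mathcal K$ is a house $v\notin F$ with $C\subseteq N(v)$. Its \emph{price} is
\[
w_C(v)=\sum_{i\in N(v)\setminus C}\bigl(f_i(b(i)+1)-f_i(b(i))\bigr).
\]
This is well defined because $b(i)<R$ for $i\notin C$.

\paragraph{Lists.}
For each $C\in\mathcal K$, we build a list $W_C$ by scanning the candidates in order of non-decreasing price. We \emph{skip} a candidate $v$ if the list already has two distinct houses $a,a'$ with
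\[
C\subsetneq N(a)\cap N(a')\subseteq N(v).
\]
Otherwise we append $v$. The scan stops when $|W_C|=M$ or no candidates remain.

\paragraph{Branching.}
For every $j\in[\ell]$, the state has the following children.
\begin{itemize}
\item For each $v\in W_{C_j}$, add $v$ to $F$ and delete the entry $C_j$.
\item For all distinct $a,a'\in W_{C_j}$ with $N(a)\cap N(a')\neq C_j$, replace $C_j$ by $N(a)\cap N(a')$.
\end{itemize}
At every state, the algorithm also evaluates all housings that consist of $F$ and $\ell$ houses from $\bigcup_{C\in\mathcal K}W_C$. It returns the cheapest housing it has seen.

By Lemma~\ref{lem:chain}, each entry is enlarged at most $d$ times. So the tree has depth at most $(d+1)R$. Each state has at most $RM^2$ children and evaluates at most $(RM)^R$ housings. The running time is therefore
\begin{equation}\label{eq:time}
(2R)^{\Oh{d^4R}}
\end{equation}
times a polynomial in the input length, whose degree does not depend on $d$.

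\paragraph{Analysis.}
Fix an optimal housing $\pi$ and a deepest state $(F;C_1,\dots,C_\ell)$ of the tree that it fits. If $\ell=0$, the algorithm evaluates $\pi$. So assume that $\ell\geq1$. All notation below refers to this state.

Let $\omega(C)$ be the largest price in $W_C$. A \emph{plan} is a function $\kappa\colon\mathcal K\to[\ell]_0$ whose values sum to $\ell$. It \emph{uses} $C$ if $\kappa(C)>0$. We define
\[
b^\kappa(i)=|N(i)\cap F|+\sum_{C\in\mathcal K\colon i\in C}\kappa(C)
\qquad\text{and}\qquad
\Psi(\kappa)=\sum_{i\in I}f_i(b^\kappa(i))+\sum_{C\in\mathcal K}\kappa(C)\,\omega(C).
\]
The \emph{initial plan} is $\kappa_0(C)=|\{j\colon C_j=C\}|$. It satisfies $b^{\kappa_0}=b$.

\begin{lemma}\label{lem:initial}
We have $\Psi(\kappa_0)\le\opt$. Moreover, every list $W_C$ contains a sunflower of size $m+2R$ with core exactly $C$.
\end{lemma}
\begin{proof}
Write $\pi=F\cup\{v_1,\dots,v_\ell\}$ with $C_j\subseteq N(v_j)$. If the scan for $C_j$ had appended or skipped $v_j$, then $\pi$ would fit a child. So the scan stopped before reaching $v_j$. This gives $|W_{C_j}|=M$ and $w_{C_j}(v_j)\ge\omega(C_j)$.

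The load of $i$ under $\pi$ is $b(i)$ plus the number of indices $j$ with $i\in N(v_j)\setminus C_j$. By convexity,
\[
\opt=\cost(\pi)\ \ge\ \sum_{i\in I}f_i(b(i))+\sum_{j=1}^{\ell}w_{C_j}(v_j)\ \ge\ \Psi(\kappa_0).
\]
By Lemma~\ref{lem:sunflower}, $W_C$ contains a sunflower of size $m+2R$. Its core contains $C$. If the core were larger, the third house of the sunflower in the scanning order would have been skipped.\qed
\end{proof}

\begin{lemma}\label{lem:plan}
Suppose that there are a plan $\kappa$ and a set $Z$ of at most $R$ inhabitants such that:
\begin{enumerate}
\item[(a)] $\Psi(\kappa)\le\opt$;
\item[(b)] $b^\kappa(i)\le b(i)$ for all $i\notin Z$;
\item[(c)] for all distinct $C,C'$ used by $\kappa$, there are $p,q\in[2]_0$ such that $p\le|C\setminus C'|$, $q\le|C'\setminus C|$, and $G$ has no induced $B_d^{p,q}$.
\end{enumerate}
Then the algorithm returns an optimal housing.
\end{lemma}
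\begin{proof}
For each $C\in\mathcal K$, take the sunflower from Lemma~\ref{lem:initial}. Two sunflowers with different cores share at most one house. From each sunflower, remove the houses shared with another one and the houses whose petals meet $Z$. This removes at most $2R$ houses. After trimming, we have pairwise disjoint sunflowers $A_C\subseteq W_C$ of size $m$ whose petals avoid $Z$.

For each $C$, draw $\kappa(C)$ houses from $A_C$, all draws being independent and uniform. Two draws from the same sunflower coincide with probability $1/m\le1/R^2$, and otherwise their petals are disjoint. Two draws from different sunflowers are distinct. By (c) and Lemma~\ref{lem:two}, their petals intersect with probability at most $1/R^2$. There are fewer than $R^2$ pairs of draws. So some outcome consists of $\ell$ distinct houses with pairwise disjoint petals.

Let $\pi'$ consist of $F$ and these houses. The load of $i$ under $\pi'$ is $b^\kappa(i)+1$ if $i$ lies in one of the petals, and $b^\kappa(i)$ otherwise. In the first case $i\notin Z$, so (b) and convexity give
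\[
f_i(b^\kappa(i)+1)-f_i(b^\kappa(i))\le f_i(b(i)+1)-f_i(b(i)).
\]
Hence a house $a$ drawn from $A_C$ adds at most $w_C(a)\le\omega(C)$ to $\sum_if_i(b^\kappa(i))$. It follows that $\cost(\pi')\le\Psi(\kappa)\le\opt$, and the algorithm evaluates $\pi'$.\qed
\end{proof}

For upper-bounds, it never hurts to move a refugee to a smaller core. This gives the required plan.

\begin{proposition}\label{prop:fpt}
On topologies with no semi-ladder of order $d$, no induced $S_d$ and no induced $B^{1,1}_d$, \UB can be solved in $(2R)^{\Oh{d^4R}}n^{\Oh{1}}$ time.
\end{proposition}
\begin{proof}
Run the algorithm with the excess functions and accept if it returns a housing of cost $0$. Suppose that $\opt=0$. All terms of $\Psi(\kappa_0)$ are non-negative, so by Lemma~\ref{lem:initial} they all vanish. Thus $b(i)\le\ub(i)$ for all $i$, and $\omega(C)=0$ for all $C\in\mathcal K$.

Replace each $C_j$ by an inclusion-wise minimal member of $\mathcal K$ contained in it, and let $\kappa$ count the resulting sets. Then $b^\kappa\le b$ and $\Psi(\kappa)=0$. Distinct sets used by $\kappa$ are incomparable. So Lemma~\ref{lem:plan} applies with $Z=\emptyset$ and $p=q=1$.\qed
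\end{proof}

\subsection{A Polynomial Kernel}

\begin{proposition}\label{prop:kernel}
Fix $d\geq2$. On topologies with no semi-ladder of order $d$, no induced $S_d$ and no induced $B_d^{1,0}$, \UB has a polynomial kernel for the parameter $R$. The output topology is an induced subgraph of the input.
\end{proposition}
\begin{proof}
First delete every house adjacent to an inhabitant with upper-bound $0$, as no solution uses it. Let $\rho$ be the constant from the claim below, which depends only on $d$. Put $K=2R^{d+1}$ and $m_0=(2R+2)K^\rho$. We show that, as long as there are at least $m_0^{3d^2}$ houses, we can find one whose deletion does not change the answer.

By Lemma~\ref{lem:sunflower}, we find a sunflower $A$ of size $m_0$. Let $C$ be its core. Call a house $u$ \emph{foreign} if $C\not\subseteq N(u)$. Let $\mathcal D$ be the family of meets of non-empty sets of foreign houses. By Lemma~\ref{lem:chain}, it can be listed in $n^{\Oh{d}}$ time. For $D\in\mathcal D$ and $a\in A$, let
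\[
\theta_D(a)=\min\{\ub(i)\colon i\in D\cap(N(a)\setminus C)\},
\]
where the minimum of the empty set is $\infty$.

We shrink $A$ in rounds. A round is possible if there are $D\in\mathcal D$ and an integer $c$ such that at least $|A|/K$ houses $a\in A$ have $\theta_D(a)=c$, and some house of $A$ has a larger value. We then keep only the houses with value $c$.

\smallskip\noindent\emph{Claim.} The number of rounds is at most a constant $\rho$ that depends only on $d$.

\smallskip\noindent\emph{Proof of the claim.}
Let round $r$ use $D_r$ and $c_r$, and let $a_r$ be a house discarded in this round with $\theta_{D_r}(a_r)>c_r$. For $r<s$, the house $a_s$ survived round $r$, so $\theta_{D_r}(a_s)=c_r$. Fix an inhabitant $i_{rs}\in D_r$ in the petal of $a_s$ with $\ub(i_{rs})=c_r$. Write $D_r$ as the meet of foreign houses $y_{r,1},\dots,y_{r,d}$, with repetitions allowed.

Suppose that there are very many rounds. For each $e\in[d]$ in turn, use the pigeonhole principle and Lemma~\ref{lem:sunflower} to pass to a subsequence in which the houses $y_{r,e}$ are all equal, or are distinct and form a sunflower. In both cases, an inhabitant adjacent to two terms of the sequence $(y_{r,e})_r$ is adjacent to all of them.

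Give a pair $r<s$ of remaining rounds the colour $0$ if $i_{rs}$ is adjacent to all terms of all $d$ sequences. Otherwise give it a colour $e\in[d]$ such that $y_{r,e}$ is the only term of the $e$-th sequence adjacent to $i_{rs}$. If the number of rounds was large enough in terms of $d$, Ramsey's theorem gives $2d+1$ rounds all of whose pairs have the same colour.

Suppose that this colour is $0$, and take three of these rounds $r<s<z$. Then $i_{rs}\in D_s$ and $i_{sz}\in D_r$. Hence
\[
c_s<\theta_{D_s}(a_s)\le\ub(i_{rs})=c_r=\theta_{D_r}(a_z)\le\ub(i_{sz})=c_s,
\]
a contradiction.

Suppose that the colour is $e\in[d]$. Let $Y$ consist of the houses $y_{r,e}$ from the first $d+1$ of these rounds, which are distinct. Let $X$ consist of the houses $a_s$ from the last $d$ rounds. The sets are disjoint, as no house of $X$ is foreign. The only neighbours of $i_{rs}$ in $X\cup Y$ are $y_{r,e}$ and $a_s$. Since the houses of $Y$ are foreign, some $h\in C$ is not adjacent to all of them. Then $h$ is adjacent to at most one house of $Y$, and to all of $X$. Dropping one house of $Y$, we obtain an induced $B_d^{1,0}$ with hub $h$. This contradiction proves the claim.

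\smallskip
When no further round is possible, $|A|\geq2R+2$. We delete an arbitrary $v\in A$. To see that this is safe, let $\pi$ be a solution containing $v$, and let $U$ be the set of its foreign houses. By Lemma~\ref{lem:chain}, the non-empty subsets of $U$ have at most $R^d$ distinct meets. For each such meet $D$, put
\[
\lambda(D)=|\{u\in U\colon D\subseteq N(u)\}|\le R-1.
\]
Call $a\in A$ \emph{good} if $\theta_D(a)>\lambda(D)$ for all these $D$. The house $v$ is good, because $\pi$ is inhabitants-respecting. As no round is possible, for each such $D$ and each $c\in[\lambda(D)]_0$, fewer than $|A|/K$ houses of $A$ have $\theta_D(a)=c$. So at most $R^{d+1}|A|/K=|A|/2$ houses are not good, and at least $R$ good houses differ from $v$.

Replace $\pi\setminus U$ by equally many good houses other than $v$. The loads in $C$ do not change. An inhabitant adjacent to no new house gains no load. Every other inhabitant $i$ lies in the petal of exactly one new house $a$ and has load $|N(i)\cap U|+1$. If $N(i)\cap U=\emptyset$, this load is $1\le\ub(i)$. Otherwise, the meet $D$ of $N(i)\cap U$ contains $i$, and
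\[
\ub(i)\ge\theta_D(a)\ge\lambda(D)+1\ge|N(i)\cap U|+1.
\]
So there is a solution that avoids $v$.

We repeat the deletion until $n'<m_0^{3d^2}$ houses remain. Among inhabitants with equal neighbourhoods, we keep one with the least upper-bound, and we lower each upper-bound to at most the degree. A non-empty neighbourhood $N(i)$ is determined by its meet $D$, since $N(i)=\{u\colon D\subseteq N(u)\}$. By Lemma~\ref{lem:chain}, at most $(n')^d+1$ inhabitants remain. The instance now has size polynomial in $R$.\qed
\end{proof}

\subsection{Extra Empty Houses}

Schierreich~\cite{Sch} gave an \textsf{XP} algorithm for the parameter $\xi=|V_U|-R$ and asked for a fixed-parameter one. The houses left empty solve a covering problem, so here the answer follows from the methods used for domination~\cite{FPST,Gui}.

\begin{theorem}\label{thm:xi}
Parameterised by $\xi$, \UB is \textsf{W[2]}-hard. On topologies with no semi-ladder of order $d$, it can be solved in $(\xi+1)^{d\xi}n^{\Oh{1}}$ time.
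\end{theorem}
\begin{proof}
The task is to choose $\xi$ houses that include at least $\deg(i)-\ub(i)$ neighbours of each $i$. For $\ub(i)=\deg(i)-1$ this is \textsc{Hitting Set}.

For the algorithm, keep $\xi$ non-empty sets $L_j$, initially equal to $V_U$, from which the $\xi$ houses are to be taken. Let $C_j$ be the meet of $L_j$. If each $i$ lies in $C_j$ for at least $\deg(i)-\ub(i)$ indices $j$, then every system of distinct representatives of the sets $L_j$ is a solution. We look for one by bipartite matching. Otherwise, take an inhabitant $i$ that violates the condition. In every solution consistent with the sets, the $j$-th house is adjacent to $i$ for some $j$ with $i\notin C_j$. We branch on $j$ and replace $L_j$ by $L_j\cap N(i)$, abandoning the branch if this set is empty. This enlarges $C_j$, so the depth is at most $(d-1)\xi$ by Lemma~\ref{lem:chain}.\qed
\end{proof}

\section{Relaxing the Upper-Bounds}\label{sec:relaxed}

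When some excess is allowed, a house with a larger core may be the cheaper choice. The plan from Proposition~\ref{prop:fpt} then fails, and exactly one new obstruction appears.

\begin{theorem}\label{thm:relaxed}
Let $\CC$ be subgraph-closed, or hereditary and semi-ladder-free. If $\CC$ contains $S$, $B^{1,1}$ or $B^{2,0}$, then \RUB on $\CC$ is \Wh, even for the parameter $R+t$. Otherwise, it can be solved in $2^{\Oh{R\log R}}n^{\Oh{1}}$ time.
\end{theorem}
\begin{proof}
For $S$ and $B^{1,1}$, use Proposition~\ref{prop:hard} with $t=0$. For $B^{2,0}$, let $(H,k)$ be an instance of \textsc{Biclique} with sides $X$ and $Y$. In $B^{2,0}(H)$, give both hubs the upper-bound $k$. Attach to each house of $Y$ a pendant inhabitant with upper-bound $0$. The result is still an induced subgraph of some $B_d^{2,0}$, since the pendant inhabitants can be viewed as connectors to a deleted house. Set $R=2k$ and $t=k$. If a housing has $x$ houses in $X$, the hubs and the pendant inhabitants have total excess
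\[
2\max\{0,x-k\}+(2k-x)=k+|x-k|.
\]
So its cost is at most $k$ exactly when $x=k$ and all connectors are satisfied.

For the algorithm, choose $d$ so that no member of $\CC$ has a semi-ladder of order $d$ or an induced $S_d$, $B_d^{1,1}$ or $B_d^{2,0}$. Run the algorithm of Section~\ref{sec:search}. To apply Lemma~\ref{lem:plan}, start with $\kappa=\kappa_0$ and $Z=\emptyset$.

Suppose that $\kappa$ uses two sets $C$ and $C'=C\cup\{h\}$ with $h\notin C$. Moving one unit of $\kappa$ from $C$ to $C'$ changes $b^\kappa$ only at $h$. The function $f_h$ has increments $0$ and $1$, so $\Psi$ changes by $\omega(C')-\omega(C)$ or by $\omega(C')-\omega(C)+1$. Prices are integers. Hence, if $\omega(C')<\omega(C)$, we can move all units from $C$ to $C'$ without increasing $\Psi$. Otherwise, we can move all units from $C'$ to $C$ without increasing $\Psi$. We do so and add $h$ to $Z$.

Each such step decreases the number of sets used, so there are fewer than $R$ steps. Conditions (a) and (b) hold throughout, the former by Lemma~\ref{lem:initial}. In the end, any two sets used by $\kappa$ differ in at least two inhabitants. Thus (c) holds with $(p,q)$ equal to $(1,1)$, $(2,0)$ or $(0,2)$, where we use that $B_d^{0,2}$ is isomorphic to $B_d^{2,0}$.\qed
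\end{proof}

With lower-bounds, a single hub can force the use of both sides.

\begin{theorem}\label{thm:convex}
Let $\CC$ be subgraph-closed, or hereditary and semi-ladder-free. If $\CC$ contains $S$ or $B^{1,0}$, then \INT on $\CC$ is \Wh for the parameter $R$. Otherwise, even \CH is fixed-parameter tractable on $\CC$. More precisely, on topologies with no semi-ladder of order $d$, no induced $S_d$ and no induced $B_d^{1,0}$, it can be solved in time $(2R)^{\Oh{d^4R}}$ times a fixed polynomial in the input length.
\end{theorem}
\begin{proof}
The case of $S$ is covered by Proposition~\ref{prop:hard}. For $B^{1,0}$, take $B^{1,0}(H)$, let the hub approve only the load $k$, and set $R=2k$. A solution exists exactly when $H$ contains $K_{k,k}$.

For the algorithm, apply Lemma~\ref{lem:plan} with $\kappa=\kappa_0$ and $Z=\emptyset$. Condition (a) is given by Lemma~\ref{lem:initial}, and (b) is trivial. Two distinct sets satisfy (c) with $(p,q)$ equal to $(1,0)$ or $(0,1)$. The running time is given by~\eqref{eq:time}.\qed
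\end{proof}

The three borders are different. On the subgraphs of the topologies $B_d^{2,0}$, \UB is fixed-parameter tractable while \RUB is \Wh. On the subgraphs of the topologies $B_d^{1,0}$, \RUB is fixed-parameter tractable while \INT is \Wh. The subgraphs of the topologies $B_d^{0,0}$ form a class that is not nowhere dense, and there all three problems are fixed-parameter tractable.

Theorem~\ref{thm:convex} also applies to classical graph problems.

\begin{corollary}
Fix $s\geq1$. On graphs that do not contain the 1-subdivision of $K_{s,s}$ as a subgraph, \textsc{Partial Dominating Set}, \textsc{Perfect Code} and \textsc{Harmless Set} with solution size $k$ can be solved in $2^{\Oh{k\log k}}n^{\Oh{1}}$ time.
\end{corollary}
\begin{proof}
Create a house and an inhabitant for every vertex. For the first two problems, join each inhabitant to its closed neighbourhood and use the costs $-\min\{x,1\}$ and $|x-1|$, respectively. For the third, use open neighbourhoods and excess functions.

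Let $T=2s^2+1$, and suppose that this topology has $B_T^{0,0}$ as a subgraph. At most $2T$ of its $T^2$ connectors stand for the same vertex as one of its houses. A random choice of $s$ houses on each side involves at most $2s^2/T<1$ such connectors in expectation. Some choice avoids them, which gives a 1-subdivided $K_{s,s}$ in the graph. So $B_T^{0,0}$ is not a subgraph, and Theorem~\ref{thm:convex} applies with $d=2T^2$.\qed
\end{proof}

Every housing has total excess at most $|I|\cdot R$. The second open question of~\cite{Sch} is whether one can decide in \textsf{FPT} time if this guarantee can be beaten by $q$.

\begin{corollary}
On arbitrary topologies, \RUB with $t=|I|\cdot R-q$ is fixed-parameter tractable for the parameter $q$.
\end{corollary}
\begin{proof}
Assume that $|V_U|\geq R$. Let $e_i=\max\{0,R-\ub(i)\}$, and for $P\subseteq V_U$ let $g(P)=\sum_i\min\{e_i,|P\setminus N(i)|\}$. The total excess of a housing $\pi$ is $\sum_ie_i-g(\pi)$. So we need $g(\pi)\ge q'$, where $q'=q-\sum_i(R-e_i)\le q$.

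Delete all inhabitants with $e_i=0$. If $q'\le0$, or if some house is non-adjacent to at least $q'$ inhabitants, the answer is positive. Otherwise, every house has degree less than $q$ in the bipartite complement of $G$. This complement satisfies the conditions of Theorem~\ref{thm:convex} with $d=q+1$.

The function $g$ is monotone, and every set with $g\geq q'$ has a subset of at most $q'$ houses with $g\ge q'$. It therefore suffices to maximise $g$ over sets of $\min\{R,q'\}$ houses. This is \CH on the complement, with costs $-\min\{e_i,x\}$.\qed
\end{proof}

Our last result shows that the tractability beyond nowhere dense classes is due to the restricted preferences. Let each inhabitant approve an arbitrary non-empty set of loads, and let its cost be the distance from its load to this set.

\begin{proposition}
With arbitrary approval sets, deciding whether some housing has cost at most $t$ is \Wh for the parameter $R$ on every subgraph-closed class that is not nowhere dense.
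\end{proposition}
\begin{proof}
For some $r$, the class has $r$-subdivisions of arbitrarily large complete graphs. At least half of the branch vertices of each lie on the same side. So there are a fixed $\ell\ge1$ and a fixed side with the following property. For every graph $H$, the class contains the topology in which the vertices of $H$ lie on that side and each edge is replaced by a path of length $2\ell$. We reduce from \textsc{Clique} with $k\geq2$.

Suppose that the vertices of $H$ are inhabitants. They approve $\{0,k-1\}$, and the inhabitants inside the paths approve $\{0,2\}$. Set $R=\ell\binom k2$ and $t=0$. Every path must be full or empty. So a solution is a $(k-1)$-regular subgraph with $\binom k2$ edges, that is, a clique of size $k$ (compare~\cite{MS}).

Suppose that the vertices of $H$ are houses. If $\ell=1$, the class contains $S$, so let $\ell\geq2$. All inhabitants on the paths approve $\{0,2\}$. For each end of each edge, attach to the corresponding house a pendant inhabitant approving $\{1\}$. The result is a subgraph of a larger subdivision, so it stays in the class.

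A path and its two pendant inhabitants cost $0$ if all houses on the path, including its ends, are occupied. Otherwise they cost at least $2$, and exactly $2$ if no inner house is occupied. Set $R=k+(\ell-1)\binom k2$ and $t=2|E(H)|-2\binom k2$. A clique of size $k$ gives a housing of cost $t$. Conversely, cost at most $t$ requires $\binom k2$ full paths. This leaves at most $k$ refugees for their ends, which therefore form a clique.\qed
\end{proof}

\section{Conclusions}

For the number of refugees as the parameter, we classified refugee housing with upper-bounds on all subgraph-closed classes and on all semi-ladder-free hereditary classes. On these classes, hardness has two sources. Either many houses interfere pairwise, or two large groups of houses interfere and some inhabitants can force the use of both. The preference model determines only how many such inhabitants are needed.

Our classification does not cover all hereditary classes, and further obstructions exist there. For example, take unit discs as houses and points as inhabitants. These topologies have planar supports~\cite{BGRR}, so they have no induced $S_5$ or $B_3^{0,0}$. Yet they encode \textsc{Independent Set} on unit disc graphs, which is \Wh~\cite{Marx}. A classification that includes such geometric topologies is the main problem we leave open. We also do not know the exact border for arbitrary approval sets when no violation is allowed, or for the case in which all upper-bounds equal one.

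\end{document}
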